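\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}

\newcommand{\val}{\mathit{val}}
\newcommand{\PM}{\mathit{PM}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\distr}{\mathcal{D}}
\newcommand{\ent}{\mathit{in}}

\begin{document}
\title{Probabilistic Systems with Max Objectives:\\ The Price of Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Pure memoryless strategies are optimal for limsup and liminf objectives in finite turn-based stochastic games. We determine how badly this fails for the max objective, whose payoff is the largest of the nonnegative rewards on a path. In Markov decision processes (MDPs) with $n$ states, the best randomized memoryless strategy can lose a factor $\Omega(\sqrt n)$ in expected payoff, and it never loses more than a factor $18\sqrt n$. One bit of memory with randomized updates reduces the factor to~$9$ in every finite MDP, and $O(\varepsilon^{-2}\log\frac1\varepsilon)$ memory states reduce it to $1+\varepsilon$. These upper bounds do not extend to games. There the worst loss of memoryless strategies is $\Theta(n)$, and a constant factor can require $\log^* n-O(1)$ memory states.
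\end{abstract}

\section{Introduction}

In a \emph{turn-based stochastic game}, a token moves forever through a finite graph. Depending on the current state, the next state is selected by player~1, by player~2, or by chance. Every state carries a reward, and the sequence of rewards is turned into a payoff. Player~1 maximizes the expected payoff and player~2 minimizes it. A game without player~2 is a \emph{Markov decision process} (MDP).

Chatterjee and Henzinger~\cite{CH08} studied the payoffs \emph{limsup} and \emph{liminf}. They solved MDPs in polynomial time by a conversion to the payoff \emph{max}, the largest reward on the path, and they placed games in NP $\cap$ coNP. Both steps use optimal strategies that are \emph{pure} and \emph{memoryless}, that is, strategies that fix one successor for each state.

For the max payoff such strategies exist in the converted MDPs, where only absorbing states have positive rewards. They also exist in games without chance~\cite{GZ05}. In general, however, the best move depends on the largest reward seen so far. With $k$ distinct positive rewards, storing this information takes $k+1$ memory states.

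We ask whether memoryless optimality extends to the max payoff at least approximately, and if not, how much memory repairs it. Rewards are nonnegative throughout. The \emph{loss} of a class of strategies is the value of the game divided by the best expected payoff that the class can guarantee. We prove the following bounds on the worst loss with $n$ states.
\begin{center}
\begin{tabular}{l|c|c|c}
 & \ pure memoryless\ \ & \ randomized memoryless\ \ & \ fixed memory $m\ge2$\\ \hline
MDPs & $\Theta(n)$ & $\Theta(\sqrt n)$ & at most $9$\\
games\ \ & $\Theta(n)$ & $\Theta(n)$ & unbounded
\end{tabular}
\end{center}
In the last column the memory is updated at random, as a function of the edge just taken. With such updates, $O(\varepsilon^{-2}\log\frac1\varepsilon)$ memory states give loss at most $1+\varepsilon$ in every MDP, and $\Omega(\varepsilon^{-1/2})$ are sometimes necessary.

The difference between the two rows marks a second limit of the approach of~\cite{CH08}. Pure memoryless optimality for a payoff and its negation lifts from MDPs to games~\cite{Gim06}. For the max payoff, approximate optimality with bounded memory holds in MDPs and fails in games.

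\medskip\noindent{\bf Related work.}
Adding the running maximum to the state is the standard way to treat the max payoff; see~\cite{VBW24} for its use in reinforcement learning. It is also known that several reachability objectives with nonabsorbing targets can require memory~\cite{EKVY08}. We know of no earlier bounds on the loss of bounded memory for the max payoff.

Several of our ingredients are classical. Growing rewards with shrinking probabilities are the extremal examples in prophet inequalities for dependent variables~\cite{HK92}, and Lemma~\ref{lem:stop} is a variant of those inequalities. Our lower bound for MDPs uses the fact that one bit of direction speeds up a walk on a path quadratically~\cite{DHN00}. The matching upper bound replaces a strategy by a memoryless one with the same edge frequencies, in the spirit of~\cite{DS66}, and estimates hitting probabilities by an energy, as in the potential theory of nonreversible chains~\cite{GL14}.

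Fixing a strategy on a growing set of states goes back to Ornstein~\cite{Orn69}, and our rounding uses the shifting idea of~\cite{HM85}. One bit together with an unbounded step counter is known to suffice for near-optimal play in countable B\"uchi games~\cite{KMST24}. Our strategies have no step counter.

\section{Definitions}

\noindent{\bf Game graphs.}
A \emph{$2\frac12$-player game graph} $G=((S,E),(S_1,S_2,S_P),\delta)$ is a finite directed graph $(S,E)$ in which every state has a successor. Its states are divided into player-1, player-2 and probabilistic states. For $s\in S_P$, the distribution $\delta(s)$ is supported on the successors of~$s$. We write $n=|S|$, and $\distr(X)$ for the set of distributions on~$X$. An MDP is a game graph with $S_2=\emptyset$.

\medskip\noindent{\bf Plays and strategies.}
A \emph{play} is an infinite path $s_0s_1s_2\ldots$ in the graph. A \emph{strategy} of a player maps each finite path that ends in a state of that player to a distribution on the successors. We use $\sigma$ for player~1 and $\pi$ for player~2. Probability and expectation from the state $s$ are written $\Pr_s^{\sigma,\pi}$ and $\Exp_s^{\sigma,\pi}$, and $\pi$ is omitted in MDPs.

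A player-1 strategy with \emph{memory $m$} consists of a set $M$ of $m$ memory states, an initial element of $M$, a move function $S_1\times M\to\distr(S)$, and an update function $E\times M\to\distr(M)$ that is applied after every step. Player~2 observes the states of the play, but not the memory. The strategy is \emph{memoryless} if $m=1$. It is \emph{pure memoryless} if, in addition, its moves are deterministic.

\medskip\noindent{\bf Objectives and values.}
A reward function is a map $r:S\to\mathbb{R}_{\ge0}$. The objective $\max(r)$ assigns to a play the number $\max_t r(s_t)$. The objectives $\limsup(r)$ and $\liminf(r)$ are defined likewise. The \emph{value} of a state is
\[
\val(s)=\sup_\sigma\,\inf_\pi\ \Exp_s^{\sigma,\pi}[\max(r)].
\]
We write $\val_m(s)$ when $\sigma$ ranges over the strategies with memory $m$, and $\val_{\PM}(s)$ when it ranges over the pure memoryless strategies. Ratios of these quantities are taken only at states of positive value. We use two known results.

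\begin{theorem}\label{thm:known}
The following assertions hold.
\begin{enumerate}
\item In $2\frac12$-player games with limsup or liminf objectives, both players have pure memoryless optimal strategies~\cite{GZ07,CH08}.
\item In a finite MDP with a discounted-sum objective, some pure memoryless strategy is optimal from all states~\cite{FV97}.
\end{enumerate}
\end{theorem}

\section{The Loss of Bounded Memory for Max Objectives}

We begin with a simple bound that holds in all games. We then treat memoryless strategies in MDPs, finite memory in MDPs, and games. In all examples, $\bot$ is an absorbing state and unspecified rewards are~$0$.

\subsection{A basic bound}

\begin{lemma}\label{lem:stop}
In a game with $k\ge1$ distinct positive rewards, $\val(s)\le k\cdot\val_{\PM}(s)$. In an MDP, $x\cdot\Pr_s^\sigma(\max(r)>x)\le\val_{\PM}(s)$ for all $\sigma$ and all $x\ge0$.
\end{lemma}
\begin{proof}
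In front of every state $t$ insert a player-1 state, where she either continues to $t$ or \emph{stops} in a new absorbing state of reward $r(t)$. Give all other states reward~$0$, and let $w$ be the limsup value of the state in front of~$s$. By Theorem~\ref{thm:known}, a pure memoryless strategy guarantees~$w$. Ignoring its stops gives a pure memoryless strategy that guarantees $w$ for $\max(r)$ in the original game. Hence $w\le\val_{\PM}(s)$.

Given $\sigma$, player~1 can privately draw one of the $k$ positive rewards uniformly, follow $\sigma$, and stop at the first state with that reward. This shows $w\ge\val(s)/k$. Stopping at the first reward above $x$ gives the second assertion.
\qed
\end{proof}

\subsection{MDPs with memoryless strategies}

\noindent{\bf Informal description of the example.}
The MDP is a sequence of corridors, each with a reward at its far end. The rewards grow and the probabilities of reaching them shrink, so that all corridors contribute equally. Each step carries a small risk of ending the play. A strategy with memory walks to the end of each corridor and back. A memoryless strategy does not know its direction, so it must either wander or give up the reward.

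\medskip\noindent{\bf The corridor MDP.}
The parameters are integers $k,L\ge1$ and reals $K>1$ and $0<\eta<1$. For $1\le i\le k$, corridor $i$ has player-1 states $c_{i,0},\dots,c_{i,L}$, probabilistic \emph{tolls} $t_{i,0},\dots,t_{i,L}$, and a probabilistic \emph{gate}~$g_i$.
\begin{itemize}
\item From $c_{i,j}$ there are edges to $t_{i,j-1}$ and $t_{i,j+1}$, when these exist. From $c_{i,0}$ there is also an edge to~$g_i$.
\item The toll $t_{i,j}$ leads to $c_{i,j}$ with probability $1-\eta$, and otherwise to~$\bot$.
\item The gate $g_i$ leads to $c_{i+1,0}$ with probability $1/K$, and otherwise to~$\bot$. Here $c_{k+1,0}=\bot$.
\item The reward of $c_{i,L}$ is $K^{i-1}$.
\end{itemize}
There are $k(2L+3)+1$ states.

\begin{lemma}\label{lem:corridor}
At the state $s=c_{1,0}$ of the corridor MDP,
\[
\val(s)\ge k\Bigl(1-\frac1K\Bigr)(1-2kL\eta),\qquad
\val_1(s)\le1+\frac1{\eta L^2},\qquad
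\val_{\PM}(s)\le1.
\]
\end{lemma}
\begin{proof}
Consider the strategy that walks straight to the end of each corridor, walks back, and takes the gate. It meets at most $2kL$ tolls, so it reaches $c_{i,L}$ with probability at least $K^{1-i}(1-2kL\eta)$. That visit raises the maximum by at least $K^{i-1}(1-1/K)$. This gives the first bound. A pure memoryless strategy that enters a corridor never takes its gate, and this gives the third.

For the second bound, fix a memoryless strategy and a corridor, whose index we omit. Start the play at $c_0$, and let $D$ be the probability that it is lost at a toll of this corridor. The gate is reached with probability $1-D$, and the expected number of visits to the tolls is $D/\eta$.

Let $h_j$ be the probability of visiting $c_L$ from $c_j$, so that $h_0\le\dots\le h_L=1$. For $0\le j<L$, let $x_j$ be the expected number of completed passages from $c_j$ to $c_{j+1}$, and let $y_j$ be that from $c_{j+1}$ to~$c_j$. On a single play the first count exceeds the second by $0$ or $1$, and by $1$ only if the play is lost at a toll. Hence
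\[
0\le x_j-y_j\le D,\qquad \sum_j y_j\le D/\eta.
\]
Now count only the passages that are completed no later than some visit to~$c_L$. The forward count minus the backward count is $1$ if $c_L$ is visited, and $0$ otherwise. By the Markov property,
\[
h_0=x_jh_{j+1}-y_jh_j\le y_j(h_{j+1}-h_j)+D.
\]
If $h_0>D$, then the Cauchy--Schwarz inequality gives
\[
L\sqrt{h_0-D}\le\sum_j\sqrt{y_j(h_{j+1}-h_j)}\le\sqrt{D/\eta}.
\]
In either case $h_0\le D\,(1+1/(\eta L^2))$.

Write $D_i$ for the number $D$ of corridor~$i$. This corridor is reached with probability $K^{1-i}\prod_{l<i}(1-D_l)$. The maximum is at most the sum of the distinct rewards seen, so its expectation is at most
\[
\Bigl(1+\frac1{\eta L^2}\Bigr)\sum_i D_i\prod_{l<i}(1-D_l)\le1+\frac1{\eta L^2}.
\]
This is the second bound.
\qed
\end{proof}

\noindent{\bf A matching upper bound.}
The example uses different states for different probabilities of success. The next lemma shows that this is unavoidable: a state harms a target only if the two are visited with comparable probabilities.

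Fix an MDP, a state $s$, a strategy $\sigma$, and a horizon~$H$. Let $\mu_u$ be the probability that the state $u$ occurs among $s_0,\dots,s_H$. For $p>0$ put
\[
\Lambda(p)=\sum_{u:\,\mu_u>0}\min\Bigl(\frac p{\mu_u},\frac{\mu_u}p\Bigr).
\]

\begin{lemma}\label{lem:flow}
There is a memoryless strategy $\sigma'$ with the following property. If $\sigma$ visits a set $T\subseteq S$ within $H$ steps with probability $p>0$, then $\sigma'$ visits $T$ with probability at least $p/(8\Lambda(p))$.
\end{lemma}
\begin{proof}
Add a vertex $o$ and consider the random closed walk $o,s_0,\dots,s_H,o$ produced by~$\sigma$. Discard the states with $\mu_u=0$. Let $f(u,v)$ be the expected number of uses of the edge $(u,v)$, and let $f(u)=\sum_vf(u,v)$. The Markov chain $P(u,v)=f(u,v)/f(u)$ has $f$ as a stationary measure, with $f(o)=1$ and $P(o,s)=1$.

At a player-1 state $u$, let $\sigma'$ choose $v\in S$ with probability proportional to $f(u,v)$, and arbitrarily if all these numbers vanish. At a probabilistic state, the same numbers are proportional to $\delta(u)$. So the chain $P$ follows $\sigma'$ until it jumps to~$o$.

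Let $h(u)$ be the probability that $P$, started at $u$, visits $T$ before~$o$. Thus $h(o)=0$ and $h=1$ on~$T$. It suffices to bound $h(s)$ from below. The function $g=h-Ph$ vanishes outside $T\cup\{o\}$, and $g(o)=-h(s)$. Stationarity gives $\sum_uf(u)g(u)=0$, and therefore
\begin{equation}\label{eq:energy}
\sum_{u,v}f(u,v)\,(h(u)-h(v))^2=2\sum_uf(u)h(u)g(u)=2h(s).
\end{equation}

We choose numbers $0=x_0<x_1<\dots<x_q=1$. Given $x_i<1$, let $p_i$ be the probability that the closed walk visits the set $\{h>x_i\}$. Then $p_i\ge p$. Conditional on such a visit, consider the value of $h$ at the first one, and let $x_{i+1}$ be an attained median of this value. The process ends because $h$ has finitely many values.

With probability at least $p_i/2$, the walk uses an edge from $\{h\le x_i\}$ to $\{h\ge x_{i+1}\}$. If an edge spans several of the intervals, its squared length is at least the sum of their squared lengths. So (\ref{eq:energy}) gives $\sum_ip_i(x_{i+1}-x_i)^2\le4h(s)$. By Cauchy--Schwarz,
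\[
1\le4h(s)\sum_i\frac1{p_i}.
\]
With probability at least $p_i/2$, the walk also visits $B_i=\{x_i<h\le x_{i+1}\}$. Hence $\sum_{u\in B_i}\mu_u\ge p_i/2$. Every $u\in B_i$ has $\max(p,\mu_u)\le p_i$, and the sets $B_i$ are disjoint. It follows that
\[
\sum_i\frac1{p_i}\le2\sum_i\sum_{u\in B_i}\frac{\mu_u}{p_i^2}
\le2\sum_u\frac{\mu_u}{\max(p,\mu_u)^2}=\frac{2\Lambda(p)}p.
\]
The last two inequalities prove the lemma.
\qed
\end{proof}

\begin{lemma}\label{lem:sqrt}
In every MDP, $\val(s)\le18\sqrt n\cdot\val_1(s)$.
\end{lemma}
\begin{proof}
Fix $\sigma$ and $H$, and put $W=\val_1(s)$. Let $p(x)$ be the probability that $\sigma$ sees a reward above $x$ within $H$ steps. Since $\sigma$ and $H$ are arbitrary, it suffices to show $\int_0^\infty p(x)\,dx\le18\sqrt n\,W$.

Call $x\ge0$ \emph{bad} if $p(x)>0$ and $\Lambda(p(x))>\sqrt n$. If $x$ is not bad, then Lemma~\ref{lem:flow} gives $p(x)\le8\sqrt n\,\Pr_s^{\sigma'}(\max(r)>x)$. So these $x$ contribute at most $8\sqrt n\,W$.

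For $j\ge0$ let $I_j=\{x\ge0\mid2^{-j-1}<p(x)\le2^{-j}\}$. By Lemma~\ref{lem:stop}, $I_j\subseteq[0,2^{j+1}W]$, so $I_j$ contributes at most~$2W$. Choose a bad point $z_j$ in each $I_j$ that has one. A fixed state contributes at most $1+2\sum_{d\ge1}2^{1-d}=5$ to $\sum_j\Lambda(p(z_j))$. Hence at most $5\sqrt n$ of the sets $I_j$ contain bad points, and together they contribute at most $10\sqrt n\,W$.
\qed
\end{proof}

We apply Lemma~\ref{lem:corridor} with three choices of parameters.
\begin{itemize}
\item For $k=L$, $K=2$ and $\eta=1/(4L^2)$, there are $2L^2+3L+1$ states and $\val/\val_1\ge L/20$.
\item For $L=1$, $K=2$ and $\eta=1/(4k)$, there are $5k+1$ states and $\val/\val_{\PM}\ge k/4$.
\item For fixed $k$, $\eta=L^{-3/2}$ and $K,L\to\infty$, the lower bound on $\val/\val_1$ tends to~$k$.
\end{itemize}
Lemmas~\ref{lem:stop} and~\ref{lem:sqrt} supply the matching upper bounds.

\begin{theorem}\label{thm:memoryless}
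Over MDPs with $n$ states and nonnegative rewards, the supremum of $\val/\val_1$ is $\Theta(\sqrt n)$, and that of $\val/\val_{\PM}$ is $\Theta(n)$. Over MDPs of any size with $k$ distinct positive rewards, both suprema equal~$k$.
\end{theorem}

\subsection{MDPs with finite-memory strategies}

We first treat rewards that lie in separated blocks, and remove this assumption at the end. Fix reals $K\ge4$, $2\le\Gamma\le K$ and $0<\beta<\frac14$, and an integer $m\ge2$. Suppose that every positive reward belongs to one of the sets $R_1,\dots,R_k$, where
\begin{equation}\label{eq:blocks}
K^i\in R_i\subseteq[\Gamma K^{i-1},K^i],\qquad|R_i|\le m-1.
\end{equation}
The elements of $R_i$ have \emph{level}~$i$. Put $r_i(s)=r(s)$ if $r(s)\in R_i$, and $r_i(s)=0$ otherwise.

Fix $0<\gamma<1$, and stop the play with probability $1-\gamma$ before each step. Let $V_i(s)$ be the optimal expectation of the largest reward of level at least $i$ seen before stopping, taken to be $0$ if there is none. Put $V=V_1$. Then $V\le V_i+K^{i-1}$, and $V(s)$ tends to $\val(s)$ as $\gamma\to1$.

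\medskip\noindent{\bf Informal description of the construction.}
We replace the maximum by a sum of \emph{claims}, each recording an increase of the remembered maximum. The memory at a state serves a single level. The strategy therefore forgets, and it may claim the same reward twice.

We process the levels from the highest to the lowest. At stage $i$ we allow forgetting only where few further claims are expected. States that expect many claims are \emph{frozen}, and their memory is reserved for level~$i$. A frozen state cannot serve the lower levels. We pay for this by raising the weights of the claims that it already expects, and these raises form a geometric series.

\medskip\noindent{\bf Controllers.}
A \emph{controller} has finitely many \emph{nodes}, each lying over a state. Every state $s$ has a distinguished \emph{entry node} $\ent(s)$. A node over a player-1 state prescribes a successor. For each possible next state $t$, a node also prescribes a distribution on the nodes over~$t$. A controller with at most $m$ nodes over each state, started at an entry node, is a strategy with memory~$m$. Its \emph{runs} are the resulting sequences of nodes, stopped as above.

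A node may carry a claim, which is collected at each visit. A claim has a level and a positive amount, and it may be marked \emph{fresh}. Its \emph{$i$-weight} is its amount plus, if it is fresh and has level $j$, the bonus
\begin{equation}\label{eq:bonus}
\frac{2^j}{2\beta}\sum_{l=i}^{j-1}(K/2)^l\ \le\ \frac2\beta K^{j-1}.
\end{equation}
Let $U_i(x)$ be the expected total $i$-weight of a run from the node~$x$. Let $Z(x)$ be the expected sum of $2^j$ over the fresh claims of the run, where $j$ is the level of the claim. If all claims have level at least $i$, then
\begin{equation}\label{eq:raise}
U_{i-1}(x)=U_i(x)+K^{i-1}\cdot\frac{Z(x)}{\beta2^i}.
\end{equation}

The controller $C_{k+1}$ has one node over each state, arbitrary moves, and no claims. Its set $F_{k+1}$ of frozen states is empty. We apply Algorithm~\ref{alg:stage} for $i=k,\dots,1$.

\begin{algorithm}[t]
\caption{Stage $i$}\label{alg:stage}
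{\bf Input:} the controller $C_{i+1}$ and the set $F_{i+1}$. Put $A=S\setminus F_{i+1}$.\\
{\bf Output:} the controller $C_i$ and the set $F_i$.
\begin{enumerate}
\item For $s\in A$, name its only node $(s,K^i)$. Add \emph{new} nodes $(s,b)$ for $b\in\{0\}\cup R_i$ with $b<K^i$, and set $\ent(s)=(s,0)$. The transitions of the old nodes are unchanged.
\item At a new node $(s,b)$, put $b'=\max(b,r_i(s))$. If $b'>b$, the node carries a claim of level $i$ and amount $b'-b$, which is fresh iff $b=0$. If the next state is $t$, the next node is $(t,b')$ for $t\in A$, and $\ent(t)$ otherwise.
\item Choose the moves at the new nodes so as to maximize $U_i$ at all new nodes.
\item For $\varphi\in[0,1]^A$, let $C^\varphi$ be the controller in which every transition to a node over $t\in A$ is diverted to $(t,0)$ with probability $\varphi(t)$. Call this a \emph{reset}. Write $Z^\varphi$ for $Z$ in $C^\varphi$. Choose $\varphi$ such that
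\[
\varphi(t)=\min\Bigl(1,\max\Bigl(0,\,2-\frac{Z^\varphi(t,0)}{\beta2^i}\Bigr)\Bigr)\qquad\text{for all }t\in A.
\]
\item Put $F_i=F_{i+1}\cup\{t\in A\mid\varphi(t)<1\}$. Obtain $C_i$ from $C^\varphi$ by deleting the nodes $(t,b)$ with $b>0$ and $\varphi(t)=1$. No transition leads to them.
\end{enumerate}
\end{algorithm}

Step~3 solves a discounted MDP, so it is possible by Theorem~\ref{thm:known}. The function $Z^\varphi$ is continuous in $\varphi$ because $\gamma<1$, so step~4 is possible by Brouwer's fixed-point theorem. The choice of $\varphi$ gives
\begin{equation}\label{eq:phi}
\varphi(t)<1\iff Z^\varphi(t,0)>\beta2^i,\qquad
\varphi(t)>0\iff Z^\varphi(t,0)<2\beta2^i.
\end{equation}

\begin{lemma}\label{lem:invariant}
For $1\le i\le k+1$, the controller $C_i$ has the following properties.
\begin{enumerate}
\item[(a)] There are at most $m$ nodes over each state, and all claims have level at least~$i$. A state outside $F_i$ has reward at most $K^{i-1}$ and has a single node. This node carries no claim and leads only to entry nodes.
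\item[(b)] $U_i(\ent(s))\ge V_i(s)$ for all $s\in S$.
\item[(c)] $U_{i-1}(\ent(s))\ge V(s)$ for all $s\in F_i$.
\item[(d)] After a claim of level $j$, the expected number of later fresh claims of level $j$ is at most $2\beta\sum_{l=i}^j2^{l-j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
All four properties hold for $C_{k+1}$. Assume them for $C_{i+1}$.

\smallskip\noindent(a) A state of $A$ receives $|R_i|+1\le m$ nodes. If $s\notin F_i$, then $Z(s,0)\le\beta2^i<2^i$ by~(\ref{eq:phi}). So $(s,0)$ carries no claim. This means that $r_i(s)=0$, and that $(s,0)$ leads only to entry nodes.

\smallskip\noindent(b) We first show that after step~3 every $s\in A$ satisfies
\begin{equation}\label{eq:step3}
U_i(s,0)\ge V_i(s)\qquad\text{and}\qquad U_i(s,0)\ge U_i(s,b)\ \text{ for all }b\in R_i.
\end{equation}
By optimality, we may prove these bounds with history-dependent moves at the new nodes.

For the first bound, follow an arbitrary strategy $\sigma$ until an old node is reached. Until then all states lie in $A$ and have reward at most $K^i$, and the amounts add up to the largest reward of level $i$ seen. There are two ways to reach an old node.
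\begin{itemize}
\item The run reaches $\ent(t)$ with $t\in F_{i+1}$. From there it collects at least $V(t)$ in expectation, by (c) for $C_{i+1}$.
\item The run reaches $(t,K^i)$. It has then claimed $K^i$ in total. It collects at least $V_{i+1}(t)$ more in expectation, by (b) for $C_{i+1}$ and $U_i\ge U_{i+1}$.
\end{itemize}
In both cases the total is at least the conditional expectation, under $\sigma$, of the largest reward of level at least $i$ on the whole stopped play. This proves the first bound.

For the second bound, start at $(s,0)$ and copy the moves of the run from $(s,b)$. The two runs arrive at the same node when they enter $F_{i+1}$, or just after they see the reward~$K^i$. Until then, the node of the copied run is determined by the states visited; for $b=K^i$ this follows from (a) for $C_{i+1}$. Let $y$ be the largest value of $r_i$ in this period. The copying run claims $y$ in total, and the copied run claims $\max(y,b)-b\le y$. Claims of level $i$ have no bonus in~$U_i$. This proves~(\ref{eq:step3}).

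By (\ref{eq:step3}), a reset never leads to a node with a smaller value of~$U_i$. So the function $U_i$ of step~3 is, at each node, at most the weight of the node plus $\gamma$ times its expectation at the next node of~$C^\varphi$. Iterating this inequality shows that step~4 does not decrease $U_i$ anywhere. Now (b) follows from (\ref{eq:step3}) for $s\in A$, and from (c) for $C_{i+1}$ for the other states.

\smallskip\noindent(c) For $s\in F_{i+1}$ we have just seen that $U_i(\ent(s))\ge V(s)$, and $U_{i-1}\ge U_i$. A newly frozen state has $Z(\ent(s))>\beta2^i$. By (\ref{eq:raise}) and~(b),
\[
U_{i-1}(\ent(s))\ge V_i(s)+K^{i-1}\ge V(s).
\]

\noindent(d) By (\ref{eq:phi}), the expected number of fresh claims of level $j$ from a reset of stage $i$ onward is at most $2\beta2^{i-j}$. After a claim of level $i$, the run cannot reach a new node $(t,0)$ without a reset. This proves the case $j=i$. After a claim of level $j>i$, the run behaves as in $C_{i+1}$ until the first reset of stage~$i$. So the bound for $C_{i+1}$ grows by at most $2\beta2^{i-j}$.
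\qed
\end{proof}

\begin{lemma}\label{lem:blocks}
In an MDP whose positive rewards lie in blocks that satisfy~(\ref{eq:blocks}),
\[
\val(s)\le\frac{(1+2/(\beta\Gamma))\,(1+2/\Gamma)}{1-4\beta}\cdot\val_m(s).
\]
\end{lemma}
\begin{proof}
Run $C_1$ from $\ent(s)$. Call a collected claim \emph{final} if no fresh claim of the same level comes later. By Lemma~\ref{lem:invariant}(d), each claim is final with conditional probability at least $1-4\beta$. By Lemma~\ref{lem:invariant}(b), the expected $1$-weight of the final claims is therefore at least $(1-4\beta)V(s)$.

The final claims of level $j$ are the last fresh one and those that follow it. A node $(t,b)$ of stage $j$ with $0<b<K^j$ is entered only from a new node of that stage with $b'=b$. So each claim that is not fresh starts at the reward where the previous claim of its level ended. The amounts of the final claims of level $j$ thus add up to at most $\max(r_j)$. Only one of them has a bonus. By (\ref{eq:blocks}) and (\ref{eq:bonus}), this bonus is at most $\frac2{\beta\Gamma}\max(r_j)$.

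If $J$ is the highest level on the play, then the lower levels contribute at most $\sum_{j<J}K^j\le2K^{J-1}$ to $\sum_j\max(r_j)$. Hence $\sum_j\max(r_j)\le(1+2/\Gamma)\max(r)$. Stopping can only lower the maximum, so
\[
(1-4\beta)V(s)\le(1+2/(\beta\Gamma))\,(1+2/\Gamma)\cdot\val_m(s).
\]
Let $\gamma$ tend to~$1$.
\qed
\end{proof}

\noindent{\bf Rounding the rewards.}
Let $r$ be arbitrary, scaled so that its positive values are at least~$K$. Take blocks $R_i=K^iR_0$ as in~(\ref{eq:blocks}), for all integers~$i$. Let $\lfloor y\rfloor_R$ be the largest element of $\{0\}\cup\bigcup_iR_i$ that is at most~$y$. For $0\le u<1$ put $r^{(u)}=\lfloor K^ur\rfloor_R$. Then $K^{-u}r^{(u)}\le r$. Rounding commutes with the maximum, so on every play
\[
\int_0^1K^{-u}\max(r^{(u)})\,du=\kappa\cdot\max(r),
\qquad\text{where }\kappa=\int_0^1K^{-v}\lfloor K^v\rfloor_R\,dv.
\]
Thus each strategy keeps a fraction $\kappa$ of its expected payoff under $K^{-u}r^{(u)}$ for some~$u$. Applying Lemma~\ref{lem:blocks} to $r^{(u)}$ shows that its bound holds for $r$ with an extra factor $1/\kappa$. We use two choices of parameters.
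\begin{itemize}
\item Let $K=\Gamma=64$, $R_i=\{64^i\}$, $\beta=1/16$ and $m=2$. Then $\kappa=63/(64\ln64)$, and the total factor is $\frac{33}{16}\cdot\frac{64\ln64}{63}<9$.
\item For $0<\varepsilon\le1/8$, let $a=\lceil2\ln(1/\varepsilon)/\ln(1+\varepsilon)\rceil$ and $b=\lceil1/\varepsilon\rceil$. Put $\Gamma=(1+\varepsilon)^a\ge\varepsilon^{-2}$, $K=\Gamma^b$ and $\beta=\varepsilon$. Let $R_i$ consist of the integer powers of $1+\varepsilon$ in $[\Gamma K^{i-1},K^i]$, and put $m=ab+1$. Then $\kappa\ge(1-1/b)/(1+\varepsilon)$, and the total factor is $1+O(\varepsilon)$.
\end{itemize}
The memory must grow polynomially in $1/\varepsilon$, as the next example shows.

\begin{lemma}\label{lem:quantize}
For every $m$, some MDP has a state with $\val(s)>0$ and $\val_m(s)\le(1-\frac1{256m^2})\val(s)$.
\end{lemma}
\begin{proof}
Let $Y=\{j/(4m)\mid1\le j\le2m\}$. The play first visits a state whose reward $y$ is uniform in $Y$, and then the only player-1 state. There she chooses $z\in Y$. With probability $1-z$ she sees the reward $(1+z)/2\ge y$, and then the play ends in~$\bot$. Her expected payoff is $(1+y^2)/2-(y-z)^2/2$, so $0<\val(s)\le1$.

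Let $z_1,\dots,z_m$ be her mean choices in the $m$ memory states. At least $m$ elements $y\in Y$ have distance at least $1/(8m)$ from all these means. By convexity, she loses at least $1/(128m^2)$ for each such~$y$.
\qed
\end{proof}

\begin{theorem}\label{thm:memory}
For finite MDPs with nonnegative rewards, and strategies with randomized memory updates, the following assertions hold.
\begin{enumerate}
\item At every state, $\val(s)\le9\cdot\val_2(s)$.
\item For $0<\varepsilon\le\frac12$, the least $m$ such that $\val(s)\le(1+\varepsilon)\val_m(s)$ at all states of all MDPs is $O(\varepsilon^{-2}\log\frac1\varepsilon)$ and $\Omega(\varepsilon^{-1/2})$.
\end{enumerate}
\end{theorem}

\subsection{$2\frac12$-player games with max objectives}

\noindent{\bf Informal description of the example.}
Player~2 offers prizes of $m$ very different sizes. Player~1 advances only by declining an offer, and declining a large prize skips many later opportunities. She should decline exactly when she has already seen a reward as large. With $m$ memory states she cannot distinguish all $m+1$ situations. Player~2 then pays the same prize repeatedly, until the play is lost or she declines a much larger one. He defeats randomization by withdrawing accepted offers.

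\medskip\noindent{\bf The offer game.}
Fix integers $m,N\ge1$. Put $d_1=1$, and $d_{c+1}=N2^{d_c}$ for $1\le c\le m$. Let $\ell=d_{m+1}$ and $\eta=1/(2m\ell)$, and let $\tau>0$ satisfy
\begin{equation}\label{eq:tau}
2^{2\ell}\,\ell\,(m+2/\eta)\,\tau\le1.
\end{equation}
There are player-2 states $v_0,\dots,v_{\ell-1}$, and we put $v_i=\bot$ for $i\ge\ell$. At $v_i$, player~2 selects an \emph{offer} $c\in\{1,\dots,m\}$ by moving to a player-1 state $o_{i,c}$. The \emph{prize} $p_{i,c}$ is a probabilistic state with reward $2^{i+d_c}$.
\begin{itemize}
\item Player~1 may \emph{decline}. The play then passes a probabilistic gate, which leads to $v_{i+d_c}$ with probability $2^{-d_c}$, and otherwise to~$\bot$.
\item Player~1 may \emph{accept}, by moving to a player-2 state. There he either \emph{pays}, by moving to $p_{i,c}$, or \emph{withdraws}. A withdrawal passes a probabilistic state that leads to $p_{i,c}$ with probability $\tau^3$, and otherwise to~$v_i$.
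\item The prize $p_{i,c}$ leads to $v_i$ with probability $1-\eta$, and otherwise to~$\bot$.
\end{itemize}
There are $(5m+1)\ell+1$ states. \emph{Phase $i$} lasts from the first visit to $v_i$ until a gate or $\bot$ is reached.

\begin{lemma}\label{lem:offer}
In the offer game, $\val(v_0)\ge\ell/2$ and $\val_m(v_0)\le3\ell/N$.
\end{lemma}
\begin{proof}
Let player~1 accept exactly the offers whose prize exceeds all rewards seen so far. We show by downward induction on $i<\ell$ that, from the start of phase $i$ and after any history, her expected payoff is at least
\[
2^i(\ell-i)(1-\eta)^{m(\ell-i)}.
\]
Each accepted offer leads to its prize with probability at least $\tau^3$, and at most $m$ prizes are visited in the phase. So with probability at least $(1-\eta)^m$ the phase ends by her declining an offer~$c$. Put $d=d_c$. She has then seen a reward of at least $2^{i+d}$. The plays that fail at the gate contribute at least $(1-2^{-d})2^{i+d}\ge2^id$. By induction, the others contribute at least $2^i\max(0,\ell-i-d)(1-\eta)^{m(\ell-i-1)}$. This completes the induction, and $\val(v_0)\ge\ell(1-m\ell\eta)=\ell/2$.

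Now fix a strategy with memory~$m$. The \emph{rank} of a memory state at $v_i$ is the largest $c$ such that offer $c$, made from $v_i$ with this memory, is declined with probability at least~$\tau$. The rank is $0$ if there is no such~$c$. Choose $c_i\in\{0,\dots,m\}$ that is not the rank of any memory state at~$v_i$.

At each visit to $v_i$, let $q_c$ be the probability that offer $c$ would be declined, conditional on the states visited so far. Player~2 acts as follows.
\begin{enumerate}
\item If $q_c\ge\tau^2/m$ for some $c>c_i$, he makes such an offer, and withdraws it if it is accepted.
\item Otherwise he offers $c_i$, and pays if it is accepted.
\end{enumerate}
In the second case, the conditional probability that the rank exceeds $c_i$ is at most $\tau^{-1}\sum_{c>c_i}q_c\le\tau<1$. No rank equals~$c_i$. Hence $c_i\ge1$, so that the offer exists, and $q_{c_i}\le2\tau$.

Call it an \emph{accident} if a withdrawal leads to the prize, or if an offer of the second kind is declined. An offer of the first kind ends the phase with probability at least $\tau^2/m$, and one of the second kind with probability at least~$\eta$. The expected numbers of these offers in a phase are thus at most $m/\tau^2$ and $1/\eta$. So a phase has an accident with probability at most $m\tau+2\tau/\eta$. All rewards are at most $2^{2\ell}$. By~(\ref{eq:tau}), the plays with an accident contribute at most $1$ to the expected payoff.

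Count the plays with an accident as~$0$. We show by downward induction that, from the start of phase $i$, the expected largest future reward is at most $2^i(2\ell-i)/N$. Put $e=d_{c_i+1}\le\ell$. Without an accident, the only prize that can be visited in the phase is $p_{i,c_i}$, and there is none if $c_i=0$. So the rewards of the phase are at most $2^ie/N$. The phase ends at $\bot$, or at the gate of an offer $c$ with $d_c\ge e$. By induction, the later phases contribute at most $2^i(2\ell-i-e)/N$, which is nonnegative. Adding the two bounds completes the induction.

Therefore $\val_m(v_0)\le2\ell/N+1\le3\ell/N$.
\qed
\end{proof}

The loss in the offer game is at least $N/6$. For $m=1$ the game has $12N+1$ states, which matches Lemma~\ref{lem:stop} up to a constant factor. In general, the numbers $e_c=d_c+\log_2N+1$ satisfy $e_{c+1}\le2^{e_c}$. So for fixed $N$ the number $n$ of states satisfies $\log^*n\le m+O(1)$, where $\log^*$ is the iterated logarithm. This proves our last result.

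\begin{theorem}\label{thm:games}
For $2\frac12$-player games with nonnegative rewards, the following assertions hold.
\begin{enumerate}
\item Over games with $n$ states, the suprema of $\val/\val_1$ and of $\val/\val_{\PM}$ are $\Theta(n)$.
\item For every $C\ge1$ and every $m$, some game has a state with $\val(s)>C\cdot\val_m(s)$. For fixed $C$, a loss of at most $C$ in all games with $n$ states requires memory at least $\log^*n-O(1)$, even with hidden randomized updates.
\end{enumerate}
\end{theorem}

\begin{remark}
We do not know whether Theorem~\ref{thm:memory} holds with deterministic updates, or which exponent of $\varepsilon$ is correct there. We also do not know whether $O(\log^*n)$ memory states suffice for a constant loss in games.
\end{remark}

\end{document}
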